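# Factorial Changes-in-Changes: When Nonparallel Trends Identify the Causal Effect of a Baseline Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In factorial difference-in-differences (FDID), an event reaches every unit and the baseline factor $G$ never changes, so the causal effect of $G$ appears inseparable from selection into $G$. We determine when the two can be separated for a continuous outcome with fixed support. We assume that, absent the event, the selection map between the groups and the quantile map induced by changing $G$ are both stable over time. Each may be any increasing continuous bijection. Under a regularity condition on the observed distributions, the effect of $G$ is point identified if and only if the period-to-period quantile maps of the group $G=0$ do not all commute. Commutation is equivalent to a form of parallel quantile trends on some outcome scale. Three pre-event periods can suffice, and two never do. The effect of $G$ under exposure, and hence a causal moderation curve, is also identified if selection persists through the event, or if the same conditions hold anew during it. Under overlap and smoothness, and with no point at which all pre-event distribution functions of a group meet, we estimate the effect map at the parametric rate, uniformly on compact sets. We also give confidence bands that are valid in finite samples and a specification test.

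*Keywords:* causal moderation, factorial design, panel data, time-invariant treatment, unobserved confounding

## 1 Introduction

Many studies ask whether a fixed characteristic of units changes how they fare during a common event. Cao, Xu and Zhang (2022), for instance, ask whether social capital ($G$) lowered county mortality during China's Great Famine. Xu, Zhao and Ding (2026) call this design factorial difference-in-differences (FDID). They show that the usual difference-in-differences (DID) assumptions recover only *effect modification*, the difference between the event's effects in two existing groups. They obtain *causal moderation* by adding factorial parallel trends, an untestable assumption under which $G$ is unconfounded for outcome changes. To obtain the effect of $G$ during the event, they further assume that $G$ would have had no effect without it.

The obstacle behind these assumptions is an old one. Because $G$ never changes, no period shows the two groups without it. Every gap between them combines an effect with selection, and unit fixed effects remove both.

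This paper shows that, in a nonparametric model, the obstacle is confined to trends that are additive on some scale. We describe selection by a map $R_0$ between ranks and the effect of $G$ by a map $e_0$ between outcomes. We assume that both are stable over time absent the event, and give neither a parametric form. For continuous outcomes with a fixed support, we prove three results.

- **Identification.** Under a regularity condition on the observed distributions, $e_0$ is identified if and only if the quantile maps between pre-event periods do not all commute. They commute exactly when quantile trends are parallel on some scale, separately between any points where all the distribution functions meet (Theorem 1). We need no instrument, no unit that changes $G$, and no period in which $G$ is inactive.
- **Causal moderation.** In the identified case, the effect of $G$ under exposure is identified if selection persists through the event. It is also identified if the event changes selection arbitrarily but the same conditions hold across the exposed periods. This gives a causal moderation curve and the sharp identified set for average causal moderation (Proposition 2).
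- **Estimation.** Under overlap and smoothness, and with no point where all the distribution functions meet, identification implies that $e_0$ can be estimated at rate $n^{-1/2}$, uniformly on compact sets. Confidence bands that are valid in finite samples shrink at the same rate (Theorems 2–3).

Our assumptions are not nested with factorial parallel trends. They allow the event to amplify a confounder, and their pre-event part can be tested.

The paper contributes to two literatures. The first concerns causal moderation, where identification usually rests on some form of unconfoundedness of the moderator (VanderWeele, 2009; Bansak, 2021; Xu, Zhao and Ding, 2026; Zhang, Qin and Xu, 2026). We instead recover the selection map from the data.

The second concerns panel and changes-in-changes models. Stable selection is the assumption of Athey and Imbens (2006), in the copula form of Ghanem, Kédagni and Mourifié (2023). Those papers learn selection from a period in which neither group is treated. Ishihara (2020) and D'Haultfœuille, Hoderlein and Sasaki (2023) need no such period, but they need the treatment distribution to change. For time-invariant regressors, Hausman and Taylor (1981) use instruments. Closest in spirit are Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2001), in whose linear models a time-varying loading on the unit effect identifies the coefficient. To our knowledge, a nonparametric necessary and sufficient condition for this problem is new, as is the accompanying estimation theory.

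Our proofs iterate quantile maps, as D'Haultfœuille and Février (2015) and Torgovitsky (2015) do with discrete instruments. They also rely on classical ideas about groups of interval maps, which we credit in Section A1.1.

Section 2 gives an example, and Section 3 defines the setting. Sections 4 and 5 treat identification and estimation. Section 6 gives extensions, Section 7 a numerical illustration, and Section 8 recommendations. The proofs are in the Supplementary Materials.

## 2 A Motivating Example

Let $z$ indicate exposure to the event, and suppose that

$$
Y_t(g,z)=\mu_{tz}+\beta_z g+\sigma_{tz}U_t,\qquad \sigma_{tz}>0, \tag{1}
$$

with $z$ replaced by $0$ on the right before the event. Think of $U_t$ as a county's vulnerability. Its law given $G$ is constant over time, with a positive continuous density on $\mathbb R$. It has mean $0$ and variance $1$ given $G=0$, and mean $m$ given $G=1$.

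Causal moderation is $\beta_1-\beta_0$. The DID estimand, measured from the last pre-event period $T$, is

$$
\beta_1-\beta_0+(\sigma_{\mathrm{post},1}-\sigma_{T0})\,m .
$$

It is biased if the groups differ in mean vulnerability and the famine makes vulnerability matter more.

Before the event, the gap between the group means is $\beta_0+\sigma_{t0}m$. If $\sigma_{t0}$ is constant, trends are parallel and the two terms cannot be separated. If it varies, the selection term moves with the dispersion of the outcome and the causal term does not. This reveals $m$, and then $\beta_0$ and $\beta_1$.

That argument uses linearity throughout. The rest of the paper does without it.

## 3 FDID in the Multi-Period Setting

### 3.1 Observed data and potential outcomes

Periods $1,\dots,T$ precede the event and are followed by one or more exposed periods. We write "post" for the exposed period of interest. The baseline factor is binary, with $\pi=\mathbb P(G=1)\in(0,1)$. Following Xu, Zhao and Ding (2026), $Y_t(g,z)$ is the outcome with the factor set to $g$ and exposure set to $z$. The data may be a panel or repeated cross-sections.

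**Assumption 1 (Universal exposure and no anticipation).** The observed outcome is $Y_t=Y_t(G,1)$, and $Y_t(g,1)=Y_t(g,0)$ for $t\le T$.

Outcomes lie in an open interval $\mathcal Y$, possibly unbounded. An *increasing bijection* between intervals is automatically continuous, and we use this fact without comment. Define

$$
H_t^{gz\mid j}(y)=\mathbb P\{Y_t(g,z)\le y\mid G=j\},\qquad F_{gt}(y)=\mathbb P(Y_t\le y\mid G=g).
$$

**Assumption 2 (Continuous outcomes).** Each $H_t^{gz\mid j}$ is an increasing bijection from $\mathcal Y$ to $(0,1)$.

### 3.2 Trend maps

The *trend map* of group $g$ is

$$
S_{gt}=F_{gt}^{-1}\circ F_{g1}.
$$

It sends each quantile in period 1 to the same quantile in period $t$. Let $\Gamma$ be the group of all finite compositions of $S_{01},\dots,S_{0T}$ and their inverses. The points fixed by all of $\Gamma$ form the set

$$
\mathcal P=\{y\in\mathcal Y:F_{01}(y)=\dots=F_{0T}(y)\}.
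$$

**Definition 1 (Parallel quantile trends).** Quantile trends are *parallel on some scale* if, for each component interval $I$ of $\mathcal Y\setminus\mathcal P$, there are an increasing bijection $\varphi:I\to\mathbb R$ and constants $\xi_t$ such that

$$
\varphi\{F_{0t}^{-1}(u)\}-\varphi\{F_{01}^{-1}(u)\}=\xi_t\qquad\text{for all }u\in F_{01}(I)\text{ and }t\le T.
$$

When $\mathcal P$ is empty, this says that time only shifts the distribution of $\varphi(Y_t)$ in group 0.

### 3.3 Estimands

**Definition 2 (Effect maps and moderation curve).** For $z=0,1$, the *effect map* $e_z$ is the increasing bijection of $\mathcal Y$ that sends each quantile of $Y_{\mathrm{post}}(0,z)$ to the same quantile of $Y_{\mathrm{post}}(1,z)$. The *causal moderation curve* is $e_1(y)-e_0(y)$.

Thus $e_z(y)-y$ is the quantile effect of $G$ at outcome level $y$. The moderation curve compares this effect with and without the event. Its sign is preserved by increasing transformations of the outcome.

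We also study two averages from Xu, Zhao and Ding (2026):

$$
\tau_{G\mid Z=1}=\mathbb E[Y_{\mathrm{post}}(1,1)-Y_{\mathrm{post}}(0,1)],\qquad
\tau_{\mathrm{cm}}=\tau_{G\mid Z=1}-\mathbb E[Y_{\mathrm{post}}(1,0)-Y_{\mathrm{post}}(0,0)].
$$

Statements about these averages presume that all potential outcomes have finite means.

## 4 Identification

We first recover the effect of $G$ absent the event, and then turn to the exposed periods.

### 4.1 Identification under stable selection and a stable effect

**Assumption 3 (Stable selection).** There is an increasing bijection $R_0$ of $(0,1)$ such that $H_t^{g0\mid1}=R_0\circ H_t^{g0\mid0}$ for all $t$ and $g$.

Random assignment of $G$ gives $R_0(u)=u$, and we place no limit on the departure from this case. Assumption 3 holds if $Y_t(g,0)=h_{tg}(U_t)$, where each $h_{tg}$ is an increasing bijection and the law of $U_t$ given $G$ is constant over time. The index $U_t$ may combine any number of confounders and shocks.

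**Assumption 4 (Stable effect).** For every $t$, $Y_t(1,0)$ has the same distribution as $e_0\{Y_t(0,0)\}$.

Assumption 4 covers a constant effect in levels, in logarithms, or on an unknown scale. It also covers effects whose sign changes with the outcome level. It excludes drift over time in the effect at a given outcome level.

Under Assumption 3, the marginal distribution function of $Y_t(g,0)$ is $\{(1-\pi)\,\mathrm{id}+\pi R_0\}\circ H_t^{g0\mid0}$. The outer map does not depend on $g$, so Assumption 4 also holds within each group. Hence

$$
F_{1t}\circ e_0=R_0\circ F_{0t},\qquad t\le T. \tag{2}
$$

Eliminating $R_0$ shows that $e_0$ belongs to

$$
\mathcal E=\{\text{increasing bijections }e\text{ of }\mathcal Y:\ e\circ S_{0t}=S_{1t}\circ e\text{ for all }t\le T\}.
$$

Proposition 1 shows that the data contain no further information about $e_0$.

**Proposition 1.** Under Assumptions 1–4, the sharp identified set for $e_0$ is $\mathcal E$, with either panel data or repeated cross-sections.

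To decide when $\mathcal E$ is a single point, we use a condition on the observed pre-event distributions of group 0.

**Assumption 5 (Regular trends).**
(i) For $t\le T$, $F_{0t}$ has a positive continuous density, and $\log S_{0t}'$ has finite total variation on $\mathcal Y$.
(ii) Every element of $\Gamma$ other than the identity has finitely many fixed points.

Section A2 verifies Assumption 5 for location–scale families with positive continuous densities on $\mathbb R$, for all finite normal mixtures, and for positive analytic densities on a compact interval. Theorem 1 is the main identification result.

**Theorem 1.** Under Assumptions 1–5, the following are equivalent:

(i) $e_0$ is point identified;

(ii) $S_{0s}\circ S_{0t}\ne S_{0t}\circ S_{0s}$ for some $s,t\le T$;

(iii) quantile trends are not parallel on any scale, in the sense of Definition 1.

When these conditions hold, $R_0=F_{11}\circ e_0\circ F_{01}^{-1}$ is identified too. When they fail and $\mathcal P$ is empty, the identified set for each $e_0(y)$ contains points arbitrarily near both ends of $\mathcal Y$.

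Because $S_{01}$ is the identity, condition (ii) requires $T\ge3$. In model (1), it holds exactly when the pairs $(\mu_{t0},\sigma_{t0})$, $t\le T$, do not lie on one line. For normal mixtures with $T\ge3$, it holds at almost every parameter value (Section A2).

The argument for identification is constructive. If the trend maps do not commute, some composition of them has a nonempty finite set of fixed points. The corresponding composition in group 1 has equally many, and $e_0$ must match them in order. Each matched pair $(y,y')$ produces further pairs $(S_{0t}(y),S_{1t}(y'))$, and likewise under the inverse maps. The proof shows that these pairs are dense in the graph of $e_0$.

**Remark 1.** Theorem 1 explains why additive fixed-effects models cannot recover the effect of $G$. If time shifts the outcome, a shift caused by $G$ looks the same as a shift caused by selection. Within Assumptions 1–5, every failure of identification has this form, up to changes of scale between the points of $\mathcal P$.

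### 4.2 Identifying causal moderation and the effect of $G$ under exposure

Assumption 6 offers two ways to handle the exposed periods.

**Assumption 6 (Exposed periods).** One of the following is maintained.

(a) *Selection persists.* For $g=0,1$, $H_{\mathrm{post}}^{g1\mid1}=R_0\circ H_{\mathrm{post}}^{g1\mid0}$.

(b) *The event starts a new stable regime.* Across the exposed periods, Assumptions 3–4 hold for the outcomes with $z=1$, with maps $R_1$ and $e_1$. The distributions of group 0 in these periods satisfy Assumption 5, and their trend maps do not all commute.

Version (a) needs only one exposed period and leaves $e_1$ unrestricted. It holds in model (1), however much the event changes $\sigma$.

Version (b) needs at least three exposed periods and assumes no relation between $R_1$ and $R_0$. It therefore allows a confounder that matters only during the event, which no examination of pre-event outcomes could detect.

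**Proposition 2.** Suppose that Assumptions 1–6 hold and the pre-event trend maps do not all commute. Set $R_1=R_0$ under version (a).

(i) The maps $R_1$ and $e_1=F_{1,\mathrm{post}}^{-1}\circ R_1\circ F_{0,\mathrm{post}}$ are identified. So are the causal moderation curve and

$$
\tau_{G\mid Z=1}=(1-\pi)\int\{e_1(y)-y\}\,dF_{0,\mathrm{post}}(y)+\pi\int\{y-e_1^{-1}(y)\}\,dF_{1,\mathrm{post}}(y). \tag{3}
$$

(ii) Let $d(y)=e_0(y)-y$. If $d$ is constant, then $\tau_{\mathrm{cm}}=\tau_{G\mid Z=1}-d$. Otherwise, the sharp identified set for $\tau_{\mathrm{cm}}$ is the open interval

$$
\big(\tau_{G\mid Z=1}-\sup d,\ \ \tau_{G\mid Z=1}-\inf d\big).
$$

Part (i) uses neither factorial parallel trends nor the restriction that $G$ has no effect absent the event. In our model, the distributional form of that restriction is $e_0=\mathrm{id}$, which can be tested.

Part (ii) marks a limit of the design. The average $\tau_{\mathrm{cm}}$ weights $d$ by the outcome distribution that would have prevailed without the event, and the data do not reveal that distribution. Because $d$ is identified, the data do reveal whether this matters. The result also applies after a change of scale. For example, if $e_0$ is proportional to $y$, average causal moderation is point identified in logarithms.

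## 5 Estimation and Inference

Identification used arbitrarily long compositions of trend maps, along which sampling errors could accumulate. We show that the problem is nevertheless well posed.

### 5.1 A stability bound

**Assumption 7 (Overlap).** For a known $\eta\in(0,1/2)$, $\eta\le R_0(1/2)\le1-\eta$.

This prevents the median of group 0 from lying arbitrarily far in a tail of the counterfactual distribution of group 1.

A *candidate* is a nondecreasing map $e$ from $\mathcal Y$ to its closure in $[-\infty,\infty]$. We extend distribution functions to the endpoints by $0$ and $1$. For a candidate $e$, consider the points

$$
\big(F_{0t}(y),\,F_{1t}\{e(y)\}\big),\qquad y\in\mathcal Y,\ t\le T.
$$

By (2), they all lie on one increasing curve when $e=e_0$. We measure the departure from this property by

$$
L_F(e)=\sup\ \max\Big\{\min(u-u',\,v'-v),\ \ \min(\tfrac12-u,\,v-1+\eta),\ \ \min(u-\tfrac12,\,\eta-v)\Big\},
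$$

where the supremum is over all pairs $(u,v)$ and $(u',v')$ of these points.

The first term measures discordance between two points. The other two impose overlap. Without them, the map that sends every outcome to an endpoint would fit perfectly. We always have $L_F\ge0$, and Assumptions 1–4 and 7 give $L_F(e_0)=0$.

**Assumption 8 (Smoothness and no common crossing).** The set $\mathcal P$ is empty, $F_{11},\dots,F_{1T}$ have positive continuous densities, and $e_0$ has a positive continuous derivative.

For results on the whole support, we use the following *boundary condition*. The interval $\mathcal Y$ is bounded. The pre-event densities and $e_0'$ extend to positive continuous functions on its closure. At each endpoint, the $T$ densities of group 0 are not all equal.

**Theorem 2.** Suppose that Assumptions 1–5 and 7–8 hold and the pre-event trend maps do not all commute. For every compact $J\subset\mathcal Y$, there are constants $K$ and $\varepsilon_0>0$ such that every candidate with $L_F(e)\le\varepsilon_0$ satisfies

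$$
\sup_{y\in J}|e(y)-e_0(y)|\le K\,L_F(e).
$$

Under the boundary condition, this also holds with $J=\mathcal Y$.

The proof finds a finite set of compositions of trend maps such that every point of $J$ is stretched by a factor of two by one of them. Applying the appropriate composition doubles any small error in $e$, up to a multiple of $L_F(e)$. The largest error can therefore be no more than a multiple of $L_F(e)$.

### 5.2 Estimator, confidence band and specification test

Suppose that each group–period cell provides an i.i.d. sample of size at least $n$. Dependence between cells is unrestricted, so panels are included. Let $\hat F_{gt}$ be the empirical distribution functions, and define

$$
\hat e_0\in\arg\min_e L_{\hat F}(e),\qquad
\mathcal C=\{e:L_{\hat F}(e)\le2c_n\},\qquad
c_n=\sqrt{\frac{\log(4T/\alpha)}{2n}}.
$$

The minimum exists because $L_{\hat F}$ takes finitely many values. No density estimate or bandwidth is needed. The pointwise envelope of $\mathcal C$ is the confidence band.

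**Theorem 3.**

(i) Under Assumptions 1–4 and 7, $\mathbb P(e_0\in\mathcal C)\ge1-\alpha$ for every $n$, whether or not $e_0$ is identified.

(ii) Under the conditions of Theorem 2, and for $J$ as in that theorem,

$$
\sup_{e\in\mathcal C\cup\{\hat e_0\}}\ \sup_{y\in J}|e(y)-e_0(y)|=O_p(n^{-1/2}).
$$

(iii) The test that rejects Assumptions 1–4 and 7 when $\mathcal C$ is empty has level $\alpha$. Suppose that, in each group, the pre-event distributions satisfy Assumption 5, have no common crossing point, and have trend maps that do not all commute. If $\mathcal E$ is empty, the rejection probability tends to one.

Corollary 1 carries the rate to the exposed period.

**Corollary 1.** Suppose that the conditions of Theorem 2 and Assumption 6(a) hold, and that the post-period densities are positive and continuous. Then

$$
\hat e_1=\hat F_{1,\mathrm{post}}^{-1}\circ\hat F_{11}\circ\hat e_0\circ\hat F_{01}^{-1}\circ\hat F_{0,\mathrm{post}}
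$$

and $\hat e_1-\hat e_0$ have error $O_p(n^{-1/2})$, uniformly on compact sets. Suppose also that the boundary condition holds, the post-period densities extend positively and continuously to the endpoints, and $\pi$ is estimated at rate $n^{-1/2}$. Then the plug-in estimator of (3) has error $O_p(n^{-1/2})$.

Under Assumption 6(b), Theorem 3 applies directly to the exposed periods whenever its conditions hold there.

**Remark 2.** Theorem 2 also controls misspecification. Suppose that the data come from distribution functions within $\rho$, in supremum norm, of a model that meets its conditions. If $4\rho<\varepsilon_0$, the error of $\hat e_0$ on $J$ is at most $4K\rho+O_p(n^{-1/2})$. The constants depend on the distribution. We do not claim uniformity near commuting trends, and we do not derive a limiting distribution.

## 6 Other Extensions

### 6.1 Selection that differs between potential outcomes

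Assumption 3 uses one selection map for both values of $g$, which is a rank similarity condition (Chernozhukov and Hansen, 2005). In the identified case it need not be assumed.

Allow a stable selection map $R^g$ for each potential outcome $Y_t(g,0)$, and a stable effect map $e^j$ within each group $G=j$. The definitions give

$$
F_{1t}\circ e^1=R^0\circ F_{0t},\qquad F_{1t}\circ e^0=R^1\circ F_{0t},\qquad t\le T.
$$

Both $e^0$ and $e^1$ therefore lie in $\mathcal E$. Under Assumption 5 and noncommutation, the proof of Theorem 1 shows that $\mathcal E$ has at most one element. Hence $e^0=e^1$ and $R^0=R^1$.

### 6.2 Covariates and a general baseline factor

If the assumptions hold given baseline covariates $X=x$, Theorem 1 and Proposition 2 apply to the conditional distributions. The maps may depend arbitrarily on $x$. If $G$ has several discrete levels, the results apply to the subpopulation formed by any two levels for which the assumptions hold.

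## 7 Numerical Illustration

Table 1 gives population values from model (1), with $m=-1$, $\beta_0=-1$ and $\beta_1=1$. The numbers are hypothetical.

**Table 1: A design in which DID has the wrong sign for causal moderation**

| Period | Mean, $G=0$ | Standard deviation, $G=0$ | Mean, $G=1$ | Gap |
|---|---|---|---|---|
| 1 | 12 | 4 | 7 | −5 |
| 2 | 12 | 3 | 8 | −4 |
| 3 | 11 | 3 | 7 | −4 |
| post | 20 | 8 | 13 | −7 |

The last pre-event trend is exactly parallel, and the DID estimand is $-3$. If $\sigma_{\mathrm{post},0}=3$, canonical parallel trends holds from period 3 to the post period, so $-3$ is the true effect modification. Causal moderation, however, is $+2$.

Now suppose that the researcher does not know that the model is linear. The observed trend maps from period 1 to period 2 are

$$
S_{02}(y)=12+\tfrac34(y-12),\qquad S_{12}(y)=8+\tfrac34(y-7).
$$

Their fixed points are $12$ and $11$, so $e_0(12)=11$. From period 2 to period 3, both distributions shift by $-1$. This shift does not commute with $S_{02}$. By Theorem 1, $e_0(y)=y-1$ is the only increasing bijection compatible with the data. Proposition 2 under Assumption 6(a) then gives $e_1(y)=y+1$, $\tau_{G\mid Z=1}=1$ and $\tau_{\mathrm{cm}}=2$.

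## 8 Recommendations for Applied Researchers

First, examine pre-event quantiles as well as means. Changes in spread and shape carry the information that separates effect from selection. In the famine data, the pooled standard deviation of mortality falls from 4.91 in 1954 to 2.94 in 1957 (Xu, Zhao and Ding, 2026, Table A1). We have not reanalyzed those data, and this summary alone does not verify our conditions.

Second, distinguish what can be checked from what cannot. The stability assumptions have joint testable implications before the event, and also during it under Assumption 6(b). Their extension to a post period without the event is untestable, as is Assumption 6(a) with a single exposed period. Table 2 lists what each estimand needs.

**Table 2: Estimands and conditions, given Assumptions 1–5**

| Estimand | Further conditions | Result |
|---|---|---|
| $e_0$ and $R_0$ | Noncommuting trend maps | Identified, and the condition is necessary |
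| $e_1$, $\tau_{G\mid Z=1}$ and the moderation curve | The above and Assumption 6 | Identified |
| $\tau_{\mathrm{cm}}$ | The same | Sharp interval, or a point if $e_0(y)-y$ is constant |

Third, report the confidence band rather than testing for noncommutation first. The band remains valid when trends are parallel or nearly so, and its width shows how well the data distinguish the effect of $G$ from selection.

---

# Supplementary Materials

## A1 Proofs

Products and powers of maps denote compositions. The *orbit* of $y$ under a group $\Gamma$ is $\{w(y):w\in\Gamma\}$.

### A1.1 A lemma

Lemma A1 underlies both identification and estimation. Its ingredients come from one-dimensional dynamics; see Navas (2011).

- The distortion estimate follows Kopell (1970).
- The construction of a repelling fixed point is a form of the theorem of Sacksteder (1965).
- Combining such a point with maps near the identity is familiar from Nakai (1994) and Rebelo (1999).
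- Closely related results on near-identity elements and dense orbits, for groups on a compact interval whose elements have finitely many fixed points, are due to Akhmedov (2015).

We give a full proof because we need unbounded intervals and expansion at every point. The only external result used is Hölder's theorem (Navas, 2011, Section 2.2). It concerns a group with a total order $\prec$ that is invariant under left and right multiplication. The order is *Archimedean* if, for all $f,h\succ\mathrm{id}$, some $k\ge1$ has $h^k\succ f$. The theorem states that a group with an Archimedean order is order-isomorphic to a subgroup of $(\mathbb R,+)$.

**Lemma A1.** Let $\Gamma$ be a group of increasing $C^1$ diffeomorphisms of an open interval $I=(a,b)$, with no common fixed point. Suppose that $\log w'$ has finite total variation for each $w\in\Gamma$, and that each $w\ne\mathrm{id}$ has finitely many fixed points.

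(i) If $\Gamma$ is abelian, there is an increasing bijection $\varphi:I\to\mathbb R$ such that every $\varphi w\varphi^{-1}$ is a translation.

(ii) If $\Gamma$ is not abelian, every orbit is dense and some $w\ne\mathrm{id}$ has a fixed point. Moreover, there is a compact interval $B\subset I$ such that, for each $y\in I$, some $w\in\Gamma$ satisfies $w(y)\in B$ and $w'(y)>2$.

*Proof.*

**Step 1: An order.** Write $u\prec v$ if $u(x)<v(x)$ for all $x$ near $b$. This order is total, because $v^{-1}u$ is either the identity or has finitely many fixed points. It is invariant under left and right multiplication.

Call $\Gamma$ *free* if no element other than the identity has a fixed point. We have three implications.

- If $\Gamma$ is abelian, it is free. Each element permutes the finite fixed set of any $u\neq\mathrm{id}$ and preserves its order. That set therefore consists of common fixed points, so it is empty.
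- If $\Gamma$ is free, then $\prec$ is the pointwise order. It is Archimedean because $h^k(x)\to b$ for $h\succ\mathrm{id}$.
- If the order is Archimedean, $\Gamma$ is abelian by Hölder's theorem.

The three properties are thus equivalent. Note also that every orbit approaches both ends of $I$, since a supremum or infimum inside $I$ would be a common fixed point.

**Step 2: A distortion bound.** Fix $f\succ\mathrm{id}$ and $x_0$ such that $f(x)>x$ on $[x_0,b)$. Then $x_n=f^n(x_0)$ increases to $b$. Let $V$ be the total variation of $\log f'$. For $u\in\Gamma$, put

$$
u_n=f^{-n}uf^n,\qquad \ell(u)=\lim_{x\to b}\log u'(x).
$$

The limit exists by finite variation, and $\ell(uv)=\ell(u)+\ell(v)$. The chain rule gives

$$
\log u_n'(x)=\log u'(f^nx)+\sum_{i=0}^{n-1}\{\log f'(f^ix)-\log f'(f^iu_nx)\}. \tag{A1}
$$

Suppose that $\mathrm{id}\preceq u\preceq f$. For large $n$, we have $x\le u_n(x)\le f(x)$ for all $x\ge x_0$. The intervals $[f^ix,f^iu_nx]$ then have disjoint interiors, so the sum in (A1) is at most $V$ in absolute value. Hence $|\log u_n'-\ell(u)|\le V+1$ on $[x_0,b)$ for large $n$.

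In addition, $x_2-x_1\le u_n(x_2)-u_n(x_0)\le x_3-x_0$. The mean value theorem therefore bounds $\log u_n'$ at one point of $[x_0,x_2]$. It follows that a constant $\kappa$, depending only on $f$ and $x_0$, satisfies

$$
|\ell(u)|\le\kappa,\qquad |\log u_n'|\le\kappa\ \text{ on }[x_0,b)\text{ for all large }n. \tag{A2}
$$

Now let $h\succ\mathrm{id}$ satisfy $h^k\preceq f$. Apply (A2) to $h^0,\dots,h^k$. For large $n$ and all $x\ge x_0$,

$$
f(x)-x\ \ge\ \sum_{j=0}^{k-1}\{h_n^j(h_nx)-h_n^j(x)\}\ \ge\ k\exp(-\kappa)\{h_n(x)-x\}\ >\ 0. \tag{A3}
$$

**Step 3: Orbits are dense unless $\Gamma$ is cyclic.** Suppose that $\Gamma$ is not cyclic. We can choose $f$ so that, for every $k$, some $h\succ\mathrm{id}$ has $h^k\preceq f$. In the non-Archimedean case this holds by definition. In the Archimedean case it holds because a noncyclic subgroup of $\mathbb R$ is dense.

Take $y\ge x_0$. By (A3), its iterates under $h_n$ increase to $b$, and the step from $x$ is at most $\exp(\kappa)\{f(x)-x\}/k$. Since $k$ is arbitrary, the closure of the orbit of $y$ contains $[y,b)$. Every orbit enters $[y,b)$, and the closure is invariant, so it equals $I$. Every orbit contains such a point $y$, so every orbit is dense.

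**Step 4: Proof of (i).** If $\Gamma$ is cyclic, take a generator with $f(x)>x$ on $I$. Choose an increasing bijection $\varphi:[x_0,x_1]\to[0,1]$ and extend it by $\varphi f=\varphi+1$.

Otherwise, let $\xi:\Gamma\to\mathbb R$ be the embedding in Hölder's theorem. By Steps 1 and 3, the map $w(x_0)\mapsto\xi(w)$ is an order-preserving bijection between dense subsets of $I$ and $\mathbb R$. It extends to an increasing bijection $\varphi:I\to\mathbb R$. The identity $\varphi w=\varphi+\xi(w)$ holds on the orbit of $x_0$, and hence everywhere.

From now on, $\Gamma$ is not abelian. Steps 1 and 3 give the first two claims of (ii).

**Step 5: Maps near the identity.** The order is not Archimedean. Fix $f,h\succ\mathrm{id}$ with $h^k\preceq f$ for all $k$, and use the notation of Step 2. By (A2), $k\ell(h)$ is bounded, so $\ell(h)=0$. By (A3), $h_n\to\mathrm{id}$ uniformly on compact subsets of $[x_0,b)$.

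Take $u=h$ in (A1). The first term and each fixed summand tend to zero uniformly on these compact sets. The summands with $i\ge N$ total at most the variation of $\log f'$ on $[x_N,b)$, which vanishes as $N\to\infty$. Thus $h_n'\to1$ uniformly on these sets. The same argument applies to each fixed positive power of $h$.

**Step 6: A repelling fixed point.** Take $u\ne\mathrm{id}$ with a fixed point, and let $p_0$ be its largest one. After inverting $u$ if necessary, $u(x)<x$ on $(p_0,b)$. Choose $v\in\Gamma$ and $p_1\in I$ with $p_0<v(p_0)<p_1$, and put $I_0=[p_0,p_1]$. For a large integer $N$, the maps $a_1=u^N$ and $a_2=vu^N$ send $I_0$ into disjoint subintervals of $I_0$.

Let $\nu$ be the sum of the variation measures of $\log a_1'$ and $\log a_2'$ on $I_0$. Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\{1,2\}$, and set $I_k=a_{\omega_k}\cdots a_{\omega_1}(I_0)$. The $2^k$ possible intervals are disjoint, so

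$$
\mathbb E|I_k|\le2^{-k}|I_0|,\qquad \mathbb E\,\nu(I_k)\le2^{-k}\nu(I_0).
$$

By Markov's inequality, for each $n$ some realization satisfies both

$$
|I_n|\le3\cdot2^{-n}|I_0|\qquad\text{and}\qquad\sum_{k<n}\nu(I_k)\le6\nu(I_0).
$$

For the corresponding composition $A=a_{\omega_n}\cdots a_{\omega_1}$, the oscillation of $\log A'$ on $I_0$ is at most $6\nu(I_0)$. Hence, for large $n$,

$$
A'\le3\cdot2^{-n}\exp\{6\nu(I_0)\}<1/5\qquad\text{on }I_0.
$$

Because $A$ maps $I_0$ into itself, it has a fixed point there. Conjugate $A^{-1}$ by an element that moves this point beyond $x_0$. This gives $r\in\Gamma$ and $p>x_0$ with $r(p)=p$ and $r'(p)>5$.

**Step 7: Expansion.** Choose $p_2>p$ and $M$ such that $4\le r'\le M$ on $[p,p_2]$, and fix an integer $k\ge2M$. By Step 5, for large $n$,

$$
h_n^k(p)\le p_2,\qquad \tfrac12\le(h_n^j)'\le2\ \text{ on }[p,p_2]\text{ for }0\le j\le k.
$$

Put $\delta=h_n(p)-p>0$ and $B=[p,h_n^k(p)]$. The interval $B$ is the union of the $k$ adjacent intervals $h_n^j([p,p+\delta])$, $0\le j<k$. Its length is therefore at least $k\delta/2\ge M\delta$.

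If $y$ lies in the $j$th of these intervals, then $w=rh_n^{-j}$ satisfies $w(y)\in[p,p+M\delta]\subset B$ and $w'(y)\ge2$. Any point of $I$ can be moved into $B$, because its orbit is dense. Repeating the construction then makes the derivative as large as desired. ∎

### A1.2 Proofs of the results in Section 4

*Proof of Proposition 1.* The text shows that $e_0\in\mathcal E$. Conversely, take $e\in\mathcal E$ and put $R=F_{11}eF_{01}^{-1}$. The relation $eS_{0t}=S_{1t}e$ gives $F_{1t}e=RF_{0t}$ for $t\le T$.

Keep the joint law of $G$ and all the observed outcomes. For every period, define the outcomes under exposure by

$$
Y_t(G,1)=Y_t,\qquad Y_t(1,1)=F_{1t}^{-1}RF_{0t}\{Y_t(0,1)\}.
$$

These two equations determine both potential outcomes of each unit. They imply

$$
H_t^{01\mid0}=F_{0t},\quad H_t^{01\mid1}=RF_{0t},\quad H_t^{11\mid0}=R^{-1}F_{1t},\quad H_t^{11\mid1}=F_{1t}.
$$

For $t\le T$, the map $F_{1t}^{-1}RF_{0t}$ equals $e$. Finally, set $Y_t(g,0)=Y_{\min(t,T)}(g,1)$. This construction reproduces the data and satisfies Assumptions 1–4, as well as 6(a), with the maps $e$ and $R$. ∎

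*Proof of Theorem 1.* An increasing bijection $e$ belongs to $\mathcal E$ if and only if $c=e_0^{-1}e$ commutes with every element of $\Gamma$. If $\Gamma$ is trivial, (i)–(iii) all fail, so suppose that it is not. Then $\mathcal P$ is finite.

Each component $I$ of $\mathcal Y\setminus\mathcal P$ is invariant under $\Gamma$. By Assumption 5(ii), distinct elements have distinct restrictions to $I$. Finite variation of the log derivative is preserved by composition and inversion. Lemma A1 therefore applies on each component, and the restricted group is abelian exactly when $\Gamma$ is.

*Equivalence of (ii) and (iii).* If $\Gamma$ is abelian, Lemma A1(i) supplies the scales in Definition 1. Conversely, maps that are translations on a common scale on each component, and that fix $\mathcal P$, commute.

*Condition (i) implies (ii).* If $\Gamma$ is abelian, then $e_0w\in\mathcal E$ for every $w\in\Gamma$. By Proposition 1, $e_0$ is not identified. If $\mathcal P$ is also empty, each orbit approaches both ends of $\mathcal Y$, which proves the last claim of the theorem.

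*Condition (ii) implies (i).* Let $c$ commute with $\Gamma$, and fix a component $I$. By Lemma A1(ii), some $u\ne\mathrm{id}$ has a fixed point $p\in I$. The map $c$ permutes the finite fixed set of $u$ in $\mathcal Y$ and preserves its order, so $c(p)=p$. Then $c\{w(p)\}=w(p)$ for every $w\in\Gamma$. This orbit is dense in $I$, so $c$ is the identity on $I$. Since $I$ was arbitrary and $c$ is continuous, $c=\mathrm{id}$. The formula for $R_0$ follows from (2). ∎

*Proof of Proposition 2.* (i) The derivation of (2) shows that $e_1$ is the quantile map within each group and that $F_{1,\mathrm{post}}e_1=R_1F_{0,\mathrm{post}}$. Under version (a), Theorem 1 identifies $R_1=R_0$, and hence $e_1$. Under version (b), the equation holds in every exposed period, and the uniqueness argument of Theorem 1 identifies $e_1$ and $R_1$.

The missing potential outcome has the law of $e_1(Y_{\mathrm{post}})$ in group 0 and of $e_1^{-1}(Y_{\mathrm{post}})$ in group 1. This gives (3).

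(ii) We have $\tau_{\mathrm{cm}}=\tau_{G\mid Z=1}-\mathbb E\,d\{Y_{\mathrm{post}}(0,0)\}$, which settles the constant case. Otherwise, continuity of $d$ and full support place the expectation strictly between $\inf d$ and $\sup d$.

For sharpness, fix $\theta$ in this open interval, and let $H$ be the marginal distribution function of $Y_1(0,0)$. For small $\lambda>0$, the number $(\theta-\lambda\int d\,dH)/(1-\lambda)$ is also in the interval. It is therefore the mean of $d$ under some mixture $Q_1$ of two uniform distributions on compact subintervals of $\mathcal Y$. The function $Q=\lambda H+(1-\lambda)Q_1$ is an increasing bijection onto $(0,1)$, and $d$ has mean $\theta$ under $Q$.

Redefine

$$
Y_{\mathrm{post}}(0,0)=Q^{-1}H\{Y_1(0,0)\},\qquad Y_{\mathrm{post}}(1,0)=e_0\{Y_{\mathrm{post}}(0,0)\}.
$$

Both variables have finite means, and increasing transformations preserve the selection map. All the assumptions therefore still hold. The observed data are unchanged, and $\tau_{\mathrm{cm}}=\tau_{G\mid Z=1}-\theta$. ∎

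### A1.3 Proofs of the results in Section 5

Lemma A2 shows that approximate solutions are close to exact ones. It does not assume that the model holds.

**Lemma A2.** Let each $F_{gt}$, $t\le T$, be an increasing bijection onto $(0,1)$. Suppose that, in each of the two groups of units, every orbit generated by the trend maps and their inverses is dense. If $L_F(e_k)\to0$, then a subsequence of $e_k$ converges to an element of $\mathcal E$, uniformly on compact sets.

*Proof.* By Helly's selection theorem, a subsequence converges pointwise to a candidate $e$. Let $e_-$ be its left-continuous version.

Fix $s,t\le T$, and put $A_g=F_{gt}^{-1}F_{gs}$, extended to fix the endpoints. If $y'<A_0(y)$, then $F_{0s}(y)-F_{0t}(y')>0$. The first term of $L_F$ forces $F_{1t}\{e(y')\}\le F_{1s}\{e(y)\}$, that is, $e(y')\le A_1\{e(y)\}$. Taking left limits gives $e_-A_0\le A_1e_-$. Exchanging $s$ and $t$ gives the reverse inequality. Thus $e_-S_{0t}=S_{1t}e_-$ for every $t$.

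The overlap terms give $F_{11}\{e(y)\}\le1-\eta$ for $y$ below the median of $F_{01}$, and $F_{11}\{e(y)\}\ge\eta$ for $y$ above it. The set where $e_-$ equals a given endpoint is thus invariant and misses an open interval. Since orbits are dense, this set is empty.

The range of $e_-$ is invariant under the trend maps of group 1 and their inverses, so it is dense. A monotone map with dense range is continuous and onto. In particular, $e=e_-$.

The set of points near which $e$ is constant is open and invariant, so it is empty or all of $\mathcal Y$. The second case would make $e$ constant. Hence $e$ is strictly increasing and belongs to $\mathcal E$. Finally, monotone functions that converge pointwise to a continuous limit converge uniformly on compact sets. ∎

*Proof of Theorem 2.* The argument is a quantitative use of the principle that expansion yields stability (Sullivan, 1985). Let $\varepsilon>0$ satisfy $L_F(e)\le\varepsilon$, and put $c=e_0^{-1}e$, with $e_0$ extended to fix the endpoints. It suffices to bound $|c-\mathrm{id}|$ by a constant times $\varepsilon$ for all small $\varepsilon$. No constant below depends on $e$ or $\varepsilon$.

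**Step 1: Propagation of inequalities.** Put $H_t=F_{1t}e_0=R_0F_{0t}$. Each $H_t$ has a positive continuous density, and $H_t^{-1}H_s=F_{0t}^{-1}F_{0s}$. Call this map $S$. The definition of $L_F$ gives

$$
F_{0s}(y)-F_{0t}(y')>\varepsilon\quad\Longrightarrow\quad H_t\{c(y')\}\le H_s\{c(y)\}+\varepsilon. \tag{A4}
$$

Let $\Omega=\{(y,x)\in\mathcal Y^2:c(y)\le x\}$. If $(y,x)\in\Omega$, then (A4) shows that

$$
\big(F_{0t}^{-1}\{F_{0s}(y)-2\varepsilon\},\ H_t^{-1}\{H_s(x)+\varepsilon\}\big)\in\Omega. \tag{A5}
$$

For $(y,x)$ in a compact set and small $\varepsilon$, this point is well defined and lies within a constant times $\varepsilon$ of $(S(y),S(x))$.

The maps $S$ generate $\Gamma$ and are locally Lipschitz. Induction on the length of a composition therefore gives the following fact. For each $w\in\Gamma$ and each compact interval $J'$, there is a constant $K_w$ such that, for small $\varepsilon$,

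$$
(y,x)\in\Omega\cap(J'\times J')\ \Longrightarrow\ \Omega\text{ has a point within }K_w\varepsilon\text{ of }(w(y),w(x))\text{ in each coordinate.} \tag{A6}
$$

**Step 2: A finite expanding family.** Enlarge $J$ to a compact interval whose interior contains the interval $B$ of Lemma A1. Choose a compact interval $J'\subset\mathcal Y$ whose interior contains $J$.

By Lemma A1(ii), continuity and compactness, there are a finite set $W\subset\Gamma$ and $\delta>0$ with the following property. For each $y\in J$, some $w\in W$ satisfies

$$
w'\ge2\ \text{ on }[y-\delta,y+\delta]\subset J',\qquad [w(y)-\delta,\,w(y)+\delta]\subset J.
$$

Let $K_1=\max_{w\in W}K_w$. The trend maps of group 1 are conjugate to those of group 0 through $e_0$, so both have dense orbits. Theorem 1 gives $\mathcal E=\{e_0\}$. By Lemma A2, $\sup_J|c-\mathrm{id}|<\delta$ whenever $\varepsilon$ is small enough. We also take $K_1\varepsilon<\delta$.

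**Step 3: The error bound.** Put $\Delta=\sup_{y\in J}\max\{y-c(y),0\}$. Take $y\in J$ with $c(y)<y$, and choose $w$ as in Step 2. Apply (A6) to $(y,c(y))$ to obtain $(y',x')\in\Omega$. Then $y'\in J$, and

$$
\Delta\ \ge\ y'-c(y')\ \ge\ y'-x'\ \ge\ w(y)-w\{c(y)\}-2K_1\varepsilon\ \ge\ 2\{y-c(y)\}-2K_1\varepsilon.
$$

Taking the supremum over $y$ gives $\Delta\le2K_1\varepsilon$.

For the opposite sign, use the set $\{(y,x):c(y)\ge x\}$. Exchanging $(s,y)$ and $(t,y')$ in (A4) shows that (A5) holds for this set with the signs of $2\varepsilon$ and $\varepsilon$ reversed. The same argument then gives $c(y)-y\le2K_1\varepsilon$ on $J$. Hence

$$
\sup_J|e-e_0|\le2K_1\varepsilon\,\sup_{J'}e_0'.
$$

**Step 4: The whole support.** Under the boundary condition, the elements of $\Gamma$ are $C^1$ diffeomorphisms of the closed interval. At each endpoint, some trend map has derivative different from $1$. A positive or negative power of it therefore has derivative greater than $2$ there.

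Extend $c$ to fix the endpoints, and define $\Omega$ on the closed square. In (A5), truncate the arguments of the inverse distribution functions to $[0,1]$. If the first argument is $0$ or the second is $1$, the resulting point is trivially in $\Omega$. Otherwise, (A4) applies as before. The opposite sign is handled in the same way.

All the distribution functions, their inverses and the trend maps are now globally Lipschitz. Moreover, monotone self-maps of a bounded interval that converge to the identity on compact subsets converge uniformly. Steps 2 and 3 therefore apply with $J=J'$ equal to the closed interval and with neighborhoods taken relative to it. ∎

*Proof of Theorem 3.* Let $\delta_n=\max_{g,\,t\le T}\|\hat F_{gt}-F_{gt}\|_\infty$. For an i.i.d. sample of size at least $n$, Massart (1990) gives $\mathbb P(\|\hat F-F\|_\infty>x)\le2\exp(-2nx^2)$. A union bound yields $\mathbb P(\delta_n>c_n)\le\alpha$ and $\delta_n=O_p(n^{-1/2})$. By the definition of $L$,

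$$
|L_{\hat F}(e)-L_F(e)|\le2\delta_n\qquad\text{for every candidate }e. \tag{A7}
$$

(i) Since $L_F(e_0)=0$, we have $e_0\in\mathcal C$ whenever $\delta_n\le c_n$.

(ii) By (A7), every $e\in\mathcal C$ has $L_F(e)\le2c_n+2\delta_n$. Also, $L_F(\hat e_0)\le L_{\hat F}(e_0)+2\delta_n\le4\delta_n$. Theorem 2 now gives the rate. In the setting of Remark 2, $\delta_n\le\rho+O_p(n^{-1/2})$, and the same inequality proves the bound stated there.

(iii) The level follows from (i). Under the stated alternative, Lemma A1 gives dense orbits in both groups. Since $\mathcal E$ is empty, Lemma A2 implies $\inf_eL_F(e)>0$. By (A7), $\mathcal C$ is empty with probability tending to one. ∎

*Proof of Corollary 1.* Each of the five factors of $\hat e_1$ is within $O_p(n^{-1/2})$ of its population counterpart, uniformly on compact subsets of its domain. For the empirical quantile functions, this follows because the densities are locally bounded below. The population maps are locally Lipschitz, so the composition has the same rate.

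Under the additional conditions, these bounds hold on the whole support, with $\hat F^{-1}(0)$ defined as the smallest observation. The map $e_1$ and its inverse are then Lipschitz, so the generalized inverse of $\hat e_1$ also has uniform error $O_p(n^{-1/2})$. The plug-in version of (3) therefore differs by $O_p(n^{-1/2})$ from a weighted sum of two sample means of fixed bounded functions, whose expectation is $\tau_{G\mid Z=1}$. ∎

## A2 Additional Theoretical Results

Proposition A1 verifies the conditions on trends for standard families.

**Proposition A1.** Assumption 5 holds in each of the following cases:

(a) the $F_{0t}$ belong to one location–scale family with a positive continuous density on $\mathbb R$;

(b) $\mathcal Y$ is bounded, and the densities extend to positive real-analytic functions on a neighborhood of its closure;

(c) each $F_{0t}$ is a finite mixture of nondegenerate normal distributions.

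In case (a), the trend maps commute exactly when the location–scale pairs lie on one line. In case (c), with $T\ge3$ and fixed numbers of components, the trend maps do not all commute and $\mathcal P$ is empty at Lebesgue-almost every parameter value.

*Proof.* (a) Every element of $\Gamma$ is affine, so Assumption 5 holds. Normalize the first location–scale pair to $(0,1)$, so that $S_{0t}(y)=\mu_t+\sigma_ty$. Two such maps commute if and only if $\mu_s(1-\sigma_t)=\mu_t(1-\sigma_s)$. This says that the two pairs are collinear with $(0,1)$.

(b) Every element of $\Gamma$ is analytic, with positive derivative, on a neighborhood of a compact interval. Both parts of Assumption 5 follow.

(c) The standard normal distribution function is a Pfaffian function on $\mathbb R$. By Wilkie (1999), the real field expanded by such functions is o-minimal. This means that every subset of $\mathbb R$ definable from them by a first-order formula is a finite union of points and intervals.

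Each $w\in\Gamma$ is definable and analytic. Its fixed set is therefore finite, unless it contains an interval, in which case $w=\mathrm{id}$. Likewise, $S_{0t}''$ changes sign finitely often. Thus $S_{0t}'$ is piecewise monotone and has limits in $[0,\infty]$ at $\pm\infty$.

Let $\bar\sigma_t$ be the largest component standard deviation in period $t$. The logarithm of either tail probability is asymptotic to $-y^2/(2\bar\sigma_t^2)$, so $S_{0t}(y)/y\to\bar\sigma_t/\bar\sigma_1$. By l'Hôpital's rule, both limits of $S_{0t}'$ equal this positive finite number. Hence $\log S_{0t}'$ has finite total variation.

It remains to prove the almost-everywhere claim. The difference $S_{02}S_{03}(0)-S_{03}S_{02}(0)$ is analytic on the connected open parameter space. It is nonzero when the components coincide within each period and the first three location–scale pairs are not collinear. Its zero set is therefore null.

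Outside this null set, $F_{01}\ne F_{02}$, so the two functions meet at finitely many points. Only finitely many location shifts of a given $F_{03}$ pass through one of these meeting points. By Fubini's theorem, $\mathcal P$ is empty almost everywhere. ∎
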